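# Spectral LQ Control of an SDE–Heat Equation Cascade Needs Exponentially Many Modes under Strong Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many modes are needed by the spectral Linear Quadratic (LQ) method of Velho, Auriol, Boussaada and Bonalli for a Stochastic Differential Equation (SDE) actuated through a heat equation. We take a scalar SDE $dX=(AX+By)dt+(CX+Dy)dW$, where $y$ is the temperature at the uncontrolled end. We fix $B>0$, $D\ge0$, a nonnegative reaction coefficient and all remaining parameters, and let $C\to\infty$. Truncation at order $N$ creates unstable zeros that act as an input delay of about $1/(4\pi\log N)$. Consequently, the least order at which the truncated model is mean-square stabilizable is asymptotic to $0.214\ldots\times C^{3/2}e^{(C^2+A)/(4\pi)}$. The same exponential scale is the sharp threshold for relative accuracy of the truncated Riccati operator, uniformly in the horizon. Whatever its weights, a stationary Riccati gain of the truncated model needs $e^{(1-o(1))C^2/(4\pi)}$ modes to stabilize the original system. With freely chosen gains, the same feedback structure needs only $\Theta(C^2)$ modes, and $(1+o(1))C^2/\pi^2$ modes when $D>0$.

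## I. Introduction

Controllers for parabolic Partial Differential Equations (PDEs) are commonly computed from a few eigenmodes [2]. Velho, Auriol, Boussaada and Bonalli [1] brought this approach to a heat equation that drives an SDE with multiplicative noise. They lift the boundary input into the domain, truncate at order $N$, and solve a matrix Riccati equation. For fixed coefficients, they prove that the Riccati operator, the control and the cost converge as $N\to\infty$. Their simulation uses $N=3$.

Gamrani and Auriol [3] have since extended the method to nonlinear problems, with bounds on the truncation error. For deterministic parabolic systems, Galerkin designs are known to stabilize at sufficiently large order [4], and small-gain arguments give computable sufficient orders [5]. The question of which orders are required is raised in [6]. We know of no result that determines the required order in terms of the noise.

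The ingredients of our analysis have a long history. Modal truncation can misplace zeros and create unstable ones, including for the heat equation [7], [8]. Unstable zeros $\zeta$ limit quadratic performance through the sum $2\sum1/\zeta$ [9]. Mean-square stability under multiplicative noise reduces to a quadratic norm condition [10], so such zeros restrict stabilizability [11]. For hyperbolic PDE–SDE cascades, the physical transport delay limits the achievable variance [12]. In the parabolic cascade, we show that the approximation creates a delay of its own, which vanishes only logarithmically in $N$.

We work with the scalar case of the system of [1], with $B>0$, $D\ge0$ and a nonnegative reaction coefficient. All parameters except the noise intensity $C$ are fixed. Our contributions, all for large $C$, are the following.

1. The least order at which the truncated model is mean-square stabilizable is asymptotic to
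$$2^{1/8}e^{3/8}\pi^{-7/4}\,C^{3/2}\,e^{(C^2+A)/(4\pi)}$$
(Theorem 6).
2. For each $\eta>0$, the relative error of the Riccati operator on the retained modes is $O(e^{(1+\eta)C^2/\pi}N^{-4})$ on every horizon, once this quantity is small. The constant $1/\pi$ cannot be lowered (Theorem 9).
3. A constant-gain modal feedback needs $(1-o(1))C^2/\pi^2$ modes to stabilize the original system. This is attained if $D>0$, and attained within a factor $1.54$ if $D=0$ (Theorem 11). A stationary Riccati gain of the truncated model needs $e^{(1-o(1))C^2/(4\pi)}$ modes, however its weights are tuned (Theorem 12).

Section II states the problem, and Section III locates the zeros of the truncated model. Sections IV, V and VI prove the three contributions in turn.

## II. Problem Formulation

### A. Notations

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\hat f$ for the Laplace transform of $f$. It identifies $L^2(0,\infty)$ with the Hardy space $\mathbb H^2$ of $\mathbb C_+$, and $\|\cdot\|$ denotes their common norm. We use the following standard facts [13]. First,
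$$|\hat f(s)|\le\|f\|/\sqrt{2\operatorname{Re}s}.\tag{1}$$
Second, let $\Theta$ be a finite Blaschke product. A function of $\mathbb H^2$ that vanishes at the zeros of $\Theta$, with multiplicity, lies in $\Theta\mathbb H^2$, and division by $\Theta$ preserves its norm. Strictly proper rational functions with the same denominator as $\Theta$ are orthogonal to $\Theta\mathbb H^2$.

The process $W$ is a scalar Wiener process. The space $L^2_{\mathcal F}$ consists of the progressively measurable processes on $[0,T]$ with $\|f\|^2=\mathbb E\int_0^Tf_t^2dt<\infty$.

The letter $K$ denotes positive constants that may change from line to line. They do not depend on $N$, $C$ or $T$, unless a subscript indicates it.

### B. Control system

We consider
$$\begin{cases}u_t=u_{xx}+cu,\qquad u_x(t,0)=0,\quad u_x(t,1)=U(t),\\ dX=(AX+By)\,dt+(CX+Dy)\,dW,\qquad y=u(t,0),\end{cases}\tag{2}$$
with $x\in(0,1)$ and $X\in\mathbb R$. Throughout, we fix
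$$A\in\mathbb R,\qquad B>0,\qquad D\ge0,\qquad 0\le c<\mu,$$
and we assume $C\ge1+2D|A|/B$.

Following [1], let $\rho''=(\mu-c)\rho$ with $\rho'(0)=0$ and $\rho'(1)=1$. Set $z=u-\rho U$, and take $V=\dot U-\mu U$ as the control. Expand $z$ and $\rho$ along the functions $\cos(n\pi x)$. With $\lambda_n=\pi^2n^2$, $\beta_0=1$ and $\beta_n=2(-1)^n$ for $n\ge1$, the coefficients of $\rho$ are $\rho_n=\beta_n/(\mu-c+\lambda_n)$. The SDE in (2) is then driven by
$$\dot U=\mu U+V,\qquad\dot z_n=(c-\lambda_n)z_n-\rho_nV,\qquad y=\rho(0)U+\sum_{n\ge0}z_n.\tag{3}$$

We call this system the *plant*. Its state is $Z=(X,U,z)\in\mathcal H=\mathbb R^2\times H^1(0,1)$, and we put $\mathbf e=(1,0,0)$. The *model of order $N$* keeps only the indices $n\le N$ in (3). Its state space is $\mathcal H_N$, and $P_N$ is the orthogonal projection onto $\mathcal H_N$. The *noise-free* plant and model are obtained by deleting the $dW$ term.

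**Remark 1.** The model is that of [1, eq. (19)], up to a sign misprint there. The output is printed as $z(t,0)-\rho(0)U$, whereas $z=u-\rho U$ gives the plus sign used in (3).

### C. Optimal control and stabilization problems

For fixed weights $Q,r,\delta,G>0$, the regularized cost of [1] is
$$J(V)=\mathbb E\Big[\int_0^T(QX^2+rU^2+\delta V^2)\,dt+GX_T^2\Big].\tag{4}$$
We write $J_N$ for the same cost along the model. The minima of $J$ and $J_N$ over $L^2_{\mathcal F}$, from a state $Z_0$, are $\langle\Pi(0)Z_0,Z_0\rangle$ and $\langle\Pi_N(0)Z_0,Z_0\rangle$. Here $\Pi$ and $\Pi_N$ are the Riccati operators of [1, Props. 3 and 5].

A *feedback of order $N$* is a law with constant real gains,
$$V=-k_XX-k_UU-\sum_{n=0}^Nk_nz_n.\tag{5}$$
It *stabilizes* the plant, or the model, if $\mathbb E\int_0^\infty\|Z_t\|_{\mathcal H}^2dt<\infty$ for every initial state. The model is *stabilizable* if some feedback (5) stabilizes it.

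## III. Zeros of the Truncated Model

### A. Transfer functions

The transfer function of the plant from $U$ to $y$ is $g(s)=1/(\sqrt{s-c}\,\sinh\sqrt{s-c})$. It satisfies
$$g(s)=\sum_{n\ge0}\frac{\beta_n}{s-c+\lambda_n},\qquad\frac1{g(s)}=(s-c)\prod_{n\ge1}\Big(1+\frac{s-c}{\lambda_n}\Big).\tag{6}$$
In particular, $g$ has no zeros. By (3), the transfer function of the model is
$$g_N=g+(s-\mu)E_N,\qquad E_N(s)=\sum_{n>N}\frac{\rho_n}{s-c+\lambda_n}.$$
Define
$$a_N(s)=(s-\mu)\prod_{n=0}^N(s-c+\lambda_n),\qquad R_N(s)=\prod_{n>N}\Big(1+\frac{s-c}{\lambda_n}\Big),\qquad\gamma_N=B\prod_{n=1}^N\lambda_n.$$
The transfer functions from $V$ to $By$ are
$$\frac{Bg}{s-\mu}=\frac{\gamma_N}{a_NR_N},\qquad\frac{Bg_N}{s-\mu}=\frac{\gamma_Nq_N}{a_N},\tag{7}$$
where $q_N$ is a real polynomial of degree at most $N+1$. Their ratio is the entire function
$$\psi_N=q_NR_N=1+(s-\mu)E_N/g.\tag{8}$$

Put $\Lambda=\lambda_{N+1}$, and define $M=M_N>0$ by
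$$\sqrt2\,M^3e^M=\Lambda^2=\pi^4(N+1)^4.$$
Then $M\sim4\log N$. Below, $\zeta$ ranges over the zeros of $q_N$, with multiplicity.

**Lemma 2.** *For large $N$, uniformly in $\operatorname{Re}s\ge-\Lambda/4$,*
$$E_N(s)=\frac{(-1)^{N+1}}{\Lambda(s+\Lambda)}\big(1+O(1/N)\big).\tag{9}$$
*Moreover, $|\psi_N-1|\le Ke^{-M/2}$ on the disc $|s|\le M^2/4$. Every zero satisfies $|\zeta|>M^2/4$, and $\sum|\zeta|^{-2}\le KM^{-3}$.*

*Proof.* For $x\ge N+1$, let $f(x)=1/[(\mu-c+\pi^2x^2)(s-c+\pi^2x^2)]$. Since $\operatorname{Re}(s-c+\pi^2x^2)\ge\pi^2x^2/2$, the modulus $|f|$ decreases and $|f''|\le K|f|/x^2$. We have
$$(-1)^{N+1}E_N=f(N+1)+\sum_{n=N+1,N+3,\dots}\big(f(n)-2f(n+1)+f(n+2)\big).$$
The sum has modulus at most $K|f(N+1)|/N$, which proves (9).

The product in (6) bounds $|1/g(s)|$ by $K(1+|s|)^{1/2}e^{\sqrt{|s|}}$. On the disc, (8) and (9) therefore give
$$|\psi_N-1|\le KM^3e^{M/2}\Lambda^{-2}\le Ke^{-M/2}.$$

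The bound on the product remains valid when one factor of index $n\ge1$ is removed. Hence $|\psi_N(s)|\le Ke^{2\sqrt{|s|}}$ on $\mathbb C$. Since $|\psi_N(0)|\ge1/2$, Jensen's formula gives at most $K\sqrt t$ zeros in $|s|\le t$ for $t\ge1$. Thus $\sum|\zeta|^{-2}\le K\int_{M^2/4}^\infty t^{-5/2}dt\le KM^{-3}$. ∎

### B. The delay created by truncation

For $0\le\alpha\le M^2/32$, define
$$\Theta_\alpha(s)=\prod_{\operatorname{Re}\zeta>\alpha}\frac{\zeta-\alpha-s}{\zeta-\alpha+s},\qquad\tau_N(\alpha)=2\sum_{\operatorname{Re}\zeta>\alpha}\operatorname{Re}\frac1{\zeta-\alpha},\qquad\tau_N=\tau_N(0).$$
The zeros are symmetric under conjugation, so $\Theta_\alpha$ is a real Blaschke product. Near the origin,
$$\log\Theta_\alpha(s)=-2\sum_{j\text{ odd}}\frac{s^j}j\sum_{\operatorname{Re}\zeta>\alpha}\operatorname{Re}\big[(\zeta-\alpha)^{-j}\big].$$
We have $|\zeta-\alpha|\ge M^2/8$, and $|\cos j\theta|\le j|\cos\theta|$ for odd $j$. It follows that
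$$\Theta_\alpha(s)=\exp\Big(-\tau_N(\alpha)\,s\,\big(1+O(|s|^2M^{-4})\big)\Big),\qquad|s|\le M^2/16.\tag{10}$$
On this disc, $\Theta_0$ thus behaves like a delay of length $\tau_N$.

**Proposition 3.** *As $N\to\infty$,*
$$\tau_N=\frac1{\pi M}+\frac3{2\pi M^2}+O(M^{-3}),\qquad|\tau_N(\alpha)-\tau_N|\le K\alpha M^{-3}.\tag{11}$$

*Proof.* The integral $\frac1\pi\int_{\mathbb R}\frac{\log|i\omega-\zeta|}{1+\omega^2}d\omega$ equals $\log|1-\zeta|$ if $\operatorname{Re}\zeta\le0$, and $\log|1+\zeta|$ otherwise. Apply this to each factor of $q_NR_N$, using monotone convergence for $R_N/R_N(0)$. With $\omega=2x^2$ and $w(x)=\psi_N(2ix^2)-1$, we obtain
$$\log\psi_N(1)-\log\Theta_0(1)=\frac2\pi\int_0^\infty\log|1+w(x)|\,\frac{4x\,dx}{1+4x^4}.$$
By Lemma 2, both $\log\psi_N(1)$ and the integral over $x\le M/3$ are $O(e^{-M/2})$. For $x\ge M/3$, the weight is $x^{-3}(1+O(M^{-4}))$.

Let $x$ be real with $x\ge M/3$, or complex with $|x-M|\le3$. Then $\sqrt{2ix^2-c}=(1+i)x+O(1/M)$, so (8) and (9) give
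$$w(x)=\vartheta\,\Big(\frac xM\Big)^3\frac{e^{(1+i)x-M}}{1+2ix^2/\Lambda}\big(1+O(1/M)\big),\tag{12}$$
where $\vartheta$ is a constant of modulus one.

We claim that
$$\int_{M/3}^\infty\Big|\log|1+w|-\log^+|w|\Big|\,dx\le K.$$
By (12), $\log|w|\le x-M+o(1)$ for $x\le M$, and $\log|w|\ge x-M-o(1)$ for $x\ge M$. The integrand is therefore at most $Ke^{-|x-M|}$ when $|x-M|\ge2$.

On $|x-M|\le2$, Cauchy's estimate for the error factor in (12) shows that $v=\log|w|$ has derivative $1+o(1)$. Also $|1-e^v|\le|1+w|\le1+e^v$, and $\log|1-e^v|$ is locally integrable in $v$. This proves the claim.

We may thus replace $\log|1+w|$ by $\log^+|w|$ at a cost $O(M^{-3})$. By (12), $\log^+|w|$ differs from $(x-M+3\log(x/M))^+$ by at most $\log|1+2ix^2/\Lambda|+K/M$. This difference contributes $O(\Lambda^{-1}+M^{-3})$. Hence
$$-\log\Theta_0(1)=\frac2\pi\int_M^\infty\frac{x-M+3\log(x/M)}{x^3}\,dx+O(M^{-3})=\frac1{\pi M}+\frac3{2\pi M^2}+O(M^{-3}).$$
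The first assertion follows from (10).

For the second, a zero with $0<\operatorname{Re}\zeta\le\alpha$ has $\operatorname{Re}(1/\zeta)\le\alpha|\zeta|^{-2}$. The remaining zeros satisfy $|(\zeta-\alpha)^{-1}-\zeta^{-1}|\le2\alpha|\zeta|^{-2}$. Sum these bounds using Lemma 2. ∎

## IV. Stabilizability of the Truncated Model

### A. Reduction to a noise-free trajectory

Put $Y=X+(D/C)y$, so that the noise term is $CY\,dW$. Set
$$\nu=\frac D{BC},\qquad\ell(s)=1+\nu(s-A).$$
Our assumption on $C$ gives $\ell(0)\ge1/2$. Hence $|\ell|\ge1/2$ on $\overline{\mathbb C_+}$, and $\ell(x)/\ell(x')\le x/x'$ for $x\ge x'>0$.

Along a noise-free trajectory starting from $\mathbf e$, denote $Y$ by $\varphi$, and put $\mathcal T=-B\hat y$. Then
$$\hat X=\frac{1-\mathcal T}{s-A},\qquad\hat\varphi=\frac{1-\ell\mathcal T}{s-A}.\tag{13}$$
The next criterion is classical [10].

**Lemma 4.** *A feedback (5) stabilizes the plant, or the model, if and only if it stabilizes the corresponding noise-free system and $C^2\|\varphi\|^2<1$.*

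*Proof.* Let $S$ be the noise-free closed-loop semigroup, and let $Y^0$ be the value of $Y$ along $S(t)Z_0$. Then
$$Z_t=S(t)Z_0+C\int_0^tS(t-t')\mathbf e\,Y_{t'}\,dW_{t'},\qquad\mathbb EY^2=(Y^0)^2+C^2\varphi^2*\mathbb EY^2.$$
Under the two stated conditions, the second identity gives $\mathbb E\int_0^\infty Y^2dt<\infty$. The first identity then gives stability.

Conversely, stability implies that $S(t)Z_0=\mathbb EZ_t$ is square integrable. For $Z_0=\mathbf e$, the finite number $I=\mathbb E\int_0^\infty Y^2dt$ satisfies $I=\|\varphi\|^2+C^2\|\varphi\|^2I$. Since $\varphi(0)=1$, this forces $C^2\|\varphi\|^2<1$. ∎

Let $b$ be the characteristic polynomial of the block $(U,z_0,\dots,z_N)$ under (5), with $X$ set to zero. In open loop, this block is diagonal, with distinct eigenvalues and nonzero input coefficients. Thus $b$ can be any real monic polynomial of degree $N+2$.

Put $k=\gamma_Nk_X$. Starting from $\mathbf e$, we have $\hat V=-k_Xa_N\hat X/b$. By (7) and (13), the model and the plant give respectively
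$$\begin{aligned}\mathcal T_{\rm mod}&=kq_N/\chi,&\chi&=(s-A)b+kq_N,\\ \mathcal T_{\rm pl}&=1/F,&F&=1+(s-A)\,p\,R_N,\qquad p=b/k.\end{aligned}\tag{14}$$
The second line assumes $k\ne0$. The polynomial $\chi$ is the characteristic polynomial of the noise-free closed-loop model.

**Lemma 5.** *Let $N$ be large and $0\le\alpha\le M^2/32$. If $e^{-\alpha t}V\in L^2(0,\infty)$, the noise-free model started from $\mathbf e$ satisfies*
$$\|e^{-\alpha t}\varphi\|^2\ge v_N(\alpha):=\frac{\Theta_\alpha(A-\alpha)^{-2}-1}{2(A-\alpha)}.\tag{15}$$
*The quotient is read as $\tau_N(\alpha)$ when $\alpha=A$.*

*Proof.* For real $a$ with $|a|\le M^2/16$, let
$$\Phi(s)=\frac{1-\Theta_\alpha(s)/\Theta_\alpha(a)}{s-a}.$$
This function is strictly proper and has the denominator of $\Theta_\alpha$, so $\Phi\perp\Theta_\alpha\mathbb H^2$. If $a<0$, Pythagoras' theorem applied to $1/(s-a)$ gives
$$\|\Phi\|^2=\frac{\Theta_\alpha(a)^{-2}-1}{2a}.$$
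Both sides are analytic in $a$, so the identity holds on the whole interval.

Take $a=A-\alpha$, and assume that the left side of (15) is finite. The roots of $a_N$ are real and at most $\mu$, so none is a zero $\zeta$ with $\operatorname{Re}\zeta>\alpha$. Hence $\mathcal T=-\gamma_Nq_N\hat V/a_N$ vanishes at these zeros, with multiplicity. By (13), $\hat\varphi(\cdot+\alpha)-\Phi\in\Theta_\alpha\mathbb H^2$. Orthogonality gives (15). ∎

### B. The noise threshold

**Theorem 6.** *There is $N_0$, independent of $C$, such that the model of order $N\ge N_0$ is stabilizable if and only if $C^2<\Sigma_N$, where*
$$\Sigma_N=\frac1{v_N(0)}=\pi M_N-\frac{3\pi}2-A+O(1/M_N)\sim4\pi\log N.\tag{16}$$
*The least order $N_{\rm mod}(C)\ge0$ at which the model is stabilizable satisfies*
$$N_{\rm mod}(C)\sim\frac{2^{1/8}e^{3/8}}{\pi^{7/4}}\;C^{3/2}\exp\Big(\frac{C^2+A}{4\pi}\Big)\qquad(C\to\infty).\tag{17}$$

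*Proof.* Necessity follows from Lemmas 4 and 5 with $\alpha=0$.

For sufficiency, note that $q_N(A)\ne0$ by Lemma 2. Any real monic $\chi$ of degree $N+3$ is therefore obtained in (14), by taking $k=\chi(A)/q_N(A)$ and $b=(\chi-kq_N)/(s-A)$.

Write $q_N=q_+q_-$, with $q_+(s)=\prod_{\operatorname{Re}\zeta>0}(\zeta-s)$. For small $\kappa>0$, choose $\chi$ proportional to the Hurwitz polynomial
$$q_+(-s)\,q_-(s+\kappa)\,\ell(s)\,(1+\kappa s)^j,$$
where $j\ge1$ makes the degree equal to $N+3$. Then
$$\ell\mathcal T_{\rm mod}=\frac{\Theta_0f_\kappa}{\Theta_0(A)f_\kappa(A)},\qquad f_\kappa(s)=\frac{q_-(s)}{q_-(s+\kappa)(1+\kappa s)^j}.$$
On the imaginary axis, $|f_\kappa|\le1$ and $f_\kappa\to1$ almost everywhere as $\kappa\to0$. Also $f_\kappa\to1$ uniformly near $A$. Dominated convergence in (13) gives $\|\varphi\|^2\to v_N(0)$. By Lemma 4, the model is stabilizable when $C^2v_N(0)<1$.

By (10), $v_N(0)=\tau_N(1+A\tau_N+O(M^{-2}))$. Together with (11), this yields (16).

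To prove (17), we must also exclude small orders. For every $N\ge0$, (8) gives $\psi_N(c)=\psi_N(\mu)=1$. The function $R_N$ is strictly increasing on $[c,\infty)$. If every zero had $\operatorname{Re}\zeta\le c$, then $|q_N|$ would be nondecreasing there, which is impossible.

So there is a zero with $\operatorname{Re}\zeta>c\ge0$. A stabilizing feedback has $\mathcal T_{\rm mod}(\zeta)=0$, and hence $(\zeta-A)\hat\varphi(\zeta)=1$. By (1) and Lemma 4, $C^2<|\zeta-A|^2/(2\operatorname{Re}\zeta)$. Each fixed order thus fails for large $C$.

Since $M_{N+1}-M_N\to0$, it follows from (16) that at $N=N_{\rm mod}(C)$,
$$M_N=\frac{C^2+A}\pi+\frac32+o(1).$$
Substituting this into the definition of $M_N$ gives (17). ∎

## V. Onset of Convergence of the Riccati Operator

### A. Rejecting a disturbance in the plant

We treat the truncation error as a disturbance on $y$. The first step is a noise-free trajectory that meets the norm condition of Lemma 4 with a control of known size.

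**Lemma 7.** *Let $\eta>0$. There is $\eta'>0$ such that, for large $C$, the noise-free plant has a trajectory from $\mathbf e$ with the following properties:*

- *$C^2\|\varphi\|^2\le1-\eta'$, and $|\hat\varphi|\le K$ on $\mathbb C_+$;*
- *the transforms of $V,U,y,X$ are analytic on $\mathbb C_+$ and bounded by $e^{(1+\eta)C^2/\pi}/(1+|s|)$.*

*Proof.* Choose $\kappa>0$ with $(1+\kappa)(1+2\kappa)<1+\eta$, and put $m=(1+2\kappa)C^2/\pi$. Consider the outer function
$$\Xi(s)=\exp\Big(-\frac{2(1+\kappa)s}\pi\int_{2m^2}^\infty\frac{\sqrt{\omega/2}-m}{s^2+\omega^2}\,d\omega\Big).$$
On $\mathbb C_+$, the function $-\log|\Xi|$ is the Poisson integral of $(1+\kappa)(\sqrt{|\omega|/2}-m)^+$. The Poisson integral of $\sqrt{|\omega|/2}$ is $\operatorname{Re}\sqrt s$. Therefore
$$|\Xi(s)|\le\exp\big(-(1+\kappa)(\operatorname{Re}\sqrt s-m)^+\big).$$
The function $\Xi$ is also analytic on $|s|\le m^2$, where
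$$\Xi(s)=\exp\Big(-t_0s\big(1+O(|s|^2m^{-4})\big)\Big),\qquad t_0=\frac{1+\kappa}{\pi m}=\frac{1+\kappa}{(1+2\kappa)C^2}.$$

Set $\mathcal T=\Xi/(\Xi(A)\ell)$, $\hat U=-\mathcal T/(Bg)$ and $\hat V=(s-\mu)\hat U$. On $\mathbb C_+$, we have $|1/g|\le K(1+|s|)^{1/2}e^{\operatorname{Re}\sqrt s}$ and $\operatorname{Re}\sqrt s\ge\sqrt{|s|/2}$. Thus $\hat V$, $\hat U$ and $\mathcal T$ are bounded by $K_\kappa e^{(1+\kappa)m}/(1+|s|)$. In particular $V\in L^2$, and it produces $\hat y=-\mathcal T/B$.

Both $\mathcal T$ and $\ell\mathcal T$ are bounded by $K$ on $\mathbb C_+\cup\{|s-A|\le1\}$, and both equal $1$ at $A$. By (13), $\hat X$ and $\hat\varphi$ are bounded by $K/(1+|s|)$.

Finally, $t_0^{-1}\hat\varphi(\sigma/t_0)\to(1-e^{-\sigma})/\sigma$ locally uniformly, with the bound $K/(1+|\sigma|)$ on the imaginary axis. The limit has norm one, so $\|\varphi\|^2\sim t_0$. Since $C^2t_0$ is a constant smaller than one, the lemma follows. ∎

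**Lemma 8.** *Let $\eta>0$ and let $C$ be large. Given $T>0$, $\xi\in\mathbb R$ and $f\in L^2_{\mathcal F}$, start the plant from $\xi\mathbf e$ and replace $y$ by $y-f$ in the SDE. There is a control, linear in $(\xi,f)$, whose cost (4) is at most*
$$e^{2(1+\eta)C^2/\pi}\,(\xi^2+\|f\|^2).$$

*Proof.* Let $V^0,U^0,y^0,X^0,\varphi$ be given by Lemma 7 with $\eta/2$. For a kernel $\phi$ and a process $Y$, put
$$(\mathcal I\phi)_t=\xi\phi(t)-B\int_0^t\phi(t-t')f_{t'}\,dt'+\int_0^t\phi(t-t')(CY_{t'}-Df_{t'})\,dW_{t'}.$$
Plancherel's theorem and the Itô isometry give
$$\|\mathcal I\phi\|\le\|\phi\|\big(|\xi|+C\|Y\|+D\|f\|\big)+B\sup_{\mathbb C_+}|\hat\phi|\;\|f\|.$$
Since $C^2\|\varphi\|^2\le1-\eta'$, the equation $Y=\mathcal I\varphi$ has a unique solution in $L^2_{\mathcal F}$, by contraction. It is linear in $(\xi,f)$, and $\|Y\|\le K_\eta(|\xi|+\|f\|)$.

Apply the control $V=\mathcal IV^0$. By the stochastic Fubini theorem, $U=\mathcal IU^0$ and $y=\mathcal Iy^0$. Since $X^0(0)=1$, the process $X=\mathcal IX^0$ satisfies
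$$dX=\big(AX+B(y-f)\big)dt+(CY-Df)\,dW.$$
Moreover $CY=CX+Dy$, so $X$ solves the disturbed SDE.

The norms of $V,U,y,X$ are at most $K_\eta Ce^{(1+\eta/2)C^2/\pi}(|\xi|+\|f\|)$. Itô's formula gives
$$\mathbb EX_T^2\le\xi^2+K\big(\|X\|^2+\|y\|^2+\|f\|^2+C^2\|Y\|^2\big).$$
None of these constants depends on $T$, and the bound follows for large $C$. ∎

### B. The sharp exponent

**Theorem 9.**

*(i) Let $\eta>0$ and let $C$ be large. For every $T>0$, we have $\langle\Pi(0)\mathbf e,\mathbf e\rangle\le e^{2(1+\eta)C^2/\pi}$. For every $T>0$ and every $N$ with $\varepsilon:=e^{(1+\eta)C^2/\pi}N^{-4}<1$,*
$$(1-\varepsilon)^2\,\Pi_N(0)\le P_N\Pi(0)P_N^*\le(1+\varepsilon)^2\,\Pi_N(0).\tag{18}$$

*(ii) Fix $\theta\in(0,1)$ and $T>0$. If $C\to\infty$ and $4\pi\log N/C^2\to\theta$, then*
$$\langle\Pi_N(0)\mathbf e,\mathbf e\rangle\ge\exp\big((2\theta(1-\theta)T-o(1))\,C^2\big).\tag{19}$$

*In case (ii) with $T>1/(\pi\theta(1-\theta))$, the model overestimates the optimal cost from $\mathbf e$ by a factor exponential in $C^2$. Hence $1/\pi$ cannot be replaced by a smaller constant in the definition of $\varepsilon$.*

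*Proof.* (i) The first bound is Lemma 8 with $\xi=1$ and $f=0$.

For (18), fix $Z_0\in\mathcal H_N$ and $V\in L^2_{\mathcal F}$. Let $f$ be the output $y$ of the model minus that of the plant, both driven by $V$ from $Z_0$. The map $V\mapsto f$ has transfer function $E_N$. Since $\varepsilon<1$ forces $N$ to be large, (9) gives $\|f\|\le N^{-4}\|V\|$.

Let $\mathcal KV$ be the control given by Lemma 8 for $(0,f)$, with $\eta/2$ in place of $\eta$. For large $C$, its cost is at most $\varepsilon^2\delta\|V\|^2\le\varepsilon^2J_N(V)$. In particular $\|\mathcal K\|\le\varepsilon$, so $I+\mathcal K$ is a bijection of $L^2_{\mathcal F}$.

Now drive the plant with $V+\mathcal KV$. By linearity, its components $(X,U)$ are the sum of those of the model and those of the trajectory in Lemma 8. The square root of (4) is a seminorm of the trajectory, so
$$\Big|\sqrt{J(V+\mathcal KV)}-\sqrt{J_N(V)}\Big|\le\varepsilon\sqrt{J_N(V)}.$$
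Minimizing over $V$ proves (18).

(ii) Put $\alpha=\theta(1-\theta)C^2$, which is $O(M)$. By (11), $C^2\tau_N(\alpha)\to1/\theta$. Then (10) and (15) give
$$C^2v_N(\alpha)\longrightarrow\frac{1-e^{-2(1-\theta)}}{2\theta(1-\theta)}>1,$$
where we used $1-e^{-x}>x-x^2/2$ for $x>0$.

For $Z\in\mathcal H_N$, let $\mathcal V(Z)$ be the infimum of $\|e^{-\alpha t}Y\|^2$ over the noise-free model trajectories from $Z$ with $e^{-\alpha t}V\in L^2(0,\infty)$. For large $C$, we have $\alpha\ge\max(A,\mu)+1$. Then $\mathcal V$ is the squared distance from the weighted free response to a fixed subspace, so it is a quadratic form. The choice $V=0$ gives $\mathcal V(Z)\le K\|Z\|_{\mathcal H}^2$. Lemma 5 gives $C^2\mathcal V(\mathbf e)\ge1$.

Apply a constant control for a short time, followed by a nearly optimal control. Letting that time tend to zero gives, for every state and control value,
$$Y^2-2\alpha\mathcal V(Z)+\nabla\mathcal V(Z)\cdot\dot Z\ge0,$$
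where $\dot Z$ is the drift of the model. For the noisy model started from $\mathbf e$, with any $V\in L^2_{\mathcal F}$, Itô's formula then yields
$$e^{-2\alpha T}\,\mathbb E\mathcal V(Z_T)\ge\mathcal V(\mathbf e)+\big(C^2\mathcal V(\mathbf e)-1\big)\,\mathbb E\int_0^Te^{-2\alpha t}Y^2dt\ge C^{-2}.$$
Since $\rho\in H^1$, (3) gives
$$\mathbb E\|Z_T\|_{\mathcal H}^2\le\mathbb EX_T^2+K_T\|V\|^2\le K_TJ_N(V).$$
Thus $J_N(V)\ge e^{2\alpha T}/(K_TC^2)$, which proves (19). ∎

## VI. Stabilization of the Original System

A gain computed from an inaccurate model could still work on the plant. We now examine this possibility, with $X,U,z_0,\dots,z_N$ measured exactly.

### A. Detecting a delay in the limit

For $\varphi\in L^2(0,\infty)$, put $\mathcal E=1-(s-A)\hat\varphi$. By (1),
$$|\mathcal E(x)|\le K(1+\sqrt x\,\|\varphi\|),\qquad x\ge1.\tag{20}$$
Suppose that a feedback stabilizes the plant and that $C$ is large. Then $k\ne0$, since otherwise $\varphi=e^{At}$ would violate Lemma 4. By (13) and (14), $\mathcal E=\ell/F$. In particular, $F$ has no zeros in $\mathbb C_+$.

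**Lemma 10.** *Let $t_j>0$ tend to $0$, and let $\varphi_j\in L^2(0,\infty)$. Suppose that $\limsup_j|\mathcal E_j(\sigma/t_j)|\le K\sigma^2e^{-\sigma}$ for all large real $\sigma$. Then $\liminf_j\|\varphi_j\|^2/t_j\ge1$.*

*Proof.* The functions $t\mapsto\varphi_j(t_jt)$ have squared norms $\|\varphi_j\|^2/t_j$. If the lower limit is finite, take a subsequence that attains it and converges weakly to some $\phi$. Then $\mathcal E_j(\sigma/t_j)\to1-\sigma\hat\phi(\sigma)$. The Laplace transform of $1-\phi$ is therefore $O(\sigma e^{-\sigma})$ as $\sigma\to+\infty$.

For $0<a<1$, consider $\int_0^ae^{\sigma(a-t)}(1-\phi(t))\,dt$. This entire function of exponential type is bounded on the closed left half-plane. By the preceding estimate, it is also bounded on the positive real axis. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is constant, and its limit at $-\infty$ is zero. Hence $\phi=1$ almost everywhere on $(0,1)$, and $\|\phi\|\ge1$. ∎

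### B. Freely chosen gains

Let $N_{\rm fb}(C)$ be the least order of a feedback (5) that stabilizes the plant.

**Theorem 11.** *As $C\to\infty$,*
$$(1-o(1))\frac{C^2}{\pi^2}\le N_{\rm fb}(C)\le(\kappa_D+o(1))\frac{C^2}{\pi^2},$$
*where $\kappa_D=1$ if $D>0$, and $\kappa_D=2(1+\sqrt2)/\pi<1.54$ if $D=0$.*

*Proof.* Put $h=1/(\pi^2N)$. Expanding the logarithm of the product shows that $R_N(\sigma/h)\to e^\sigma$ locally uniformly as $N\to\infty$.

*Lower bound.* Suppose that it fails along a sequence $C\to\infty$. After adding zero gains, we have stabilizing feedbacks of order $N=\lfloor(1-\eta)C^2/\pi^2\rfloor$, for some $\eta\in(0,1)$. By Lemma 4, $\|\varphi\|^2\le(1-\eta)h$.

The function $F$ is entire, nonconstant, of order at most $1/2$, and has no zeros in $\mathbb C_+$. By Hadamard's theorem,
$$H(x):=\log|F(1+x)/F(1)|$$
is a sum of terms $\frac12\log(1+a'x+b'x^2)$ with $a',b'>0$. On $[0,\infty)$, it is therefore increasing and unbounded, and $H(3x)\le9H(x)$.

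Let $x_0$ be the least $x\ge1/h$ with $|F(x)|\ge2$, and fix $x\ge x_0$. The function
$$\frac{(s-A)\,p\,R_N}{(s+x)F}=\frac{1-1/\ell+(s-A)\hat\varphi/\ell}{s+x}$$
has $\mathbb H^2$ norm at most $K\sqrt h$. Let $p_*$ be obtained from $p$ by reflecting its zeros in $\mathbb C_+$ across the imaginary axis. Replacing $p$ by $p_*$ preserves this norm. Thus (1), at $s=x$, gives
$$(x-A)\,|p_*(x)|\,R_N(x)\le K\sqrt{xh}\,|F(x)|.$$
On the positive axis, $|p_*|$ is nondecreasing and $|p_*|\ge|p|$. Hence
$$(x-A)|p_*(x)|\ge(x_0-A)|p(x_0)|=\frac{|F(x_0)-1|}{R_N(x_0)}\ge\frac{|F(x_0)|}{2R_N(x_0)}.$$
Combining the two inequalities,
$$\frac{|F(x_0)|}{|F(x)|}\le K\sqrt{xh}\;\frac{R_N(x_0)}{R_N(x)},\qquad x\ge x_0.\tag{21}$$

We next show that $x_0h\le K$. We may assume $x_0>1/h$, so that $|F(x_0)|=2$. By (20), $1/K\le|F(1)|\le2$. Thus $H(2x_0-1)\le9H(x_0-1)\le K$, and $|F(2x_0)|\le K$. Now (21) gives
$$K\sqrt{x_0h}\ge\frac{R_N(2x_0)}{R_N(x_0)}\ge\sum_{n>N}\frac{x_0}{\lambda_n+x_0}\ge\frac1K\min(x_0h,\sqrt{x_0}).$$
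Since $h\to0$, this forces $x_0h\le K$.

For $x=\sigma/h$ with $\sigma$ large, (20) and (21) now yield
$$|\mathcal E(x)|=|\mathcal E(x_0)|\,\frac{\ell(x)}{\ell(x_0)}\,\frac{|F(x_0)|}{|F(x)|}\le\frac{K\sigma^{3/2}}{R_N(\sigma/h)}\longrightarrow K\sigma^{3/2}e^{-\sigma}.$$
Lemma 10 contradicts $\|\varphi\|^2\le(1-\eta)h$.

*Upper bound.* Take $N=\lceil(1+\eta)\kappa_DC^2/\pi^2\rceil$ with $\eta>0$. Choose the gains so that $p(s)=p_0(1+s/N^3)^{N+2}$, with $p_0>0$, and put $m_N=p_0/(pR_N)$. Then $m_N(\sigma/h)\to e^{-\sigma}$ locally uniformly. On $\overline{\mathbb C_+}$, we have $|m_N|\le2$ and $|1-m_N|\le Kh(1+|s|)$. By (13) and (14),
$$\hat\varphi=\frac{1-\nu m_N/p_0}{d_N},\qquad d_N(s)=s-A+\frac{m_N(s)}{p_0}.$$

If $D>0$, take $p_0=\nu$. Since $h/\nu=O(1/C)$,
$$d_N=s-A+1/\nu+O\big((1+|s|)/C\big).$$
Hence $|d_N|\ge(1+|s|)/2$ on $\overline{\mathbb C_+}$ for large $C$. The functions $h^{-1}\hat\varphi(\sigma/h)$ are bounded there by $K/(1+|\sigma|)$, and tend to $(1-e^{-\sigma})/\sigma$ for $\sigma\ne0$. Thus $\|\varphi\|^2\sim h$.

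If $D=0$, take $p_0=4h/\pi$. We use the following fact [14]: for $0<\kappa<\pi/2$, the function $\sigma+\kappa e^{-\sigma}$ has no zeros in $\overline{\mathbb C_+}$, and
$$\big\|(\sigma+\kappa e^{-\sigma})^{-1}\big\|^2=\frac{1+\sin\kappa}{2\kappa\cos\kappa}.$$
Here $hd_N(\sigma/h)\to\sigma+\frac\pi4e^{-\sigma}$ locally uniformly. Since $|m_N|\le2$, it follows that $|hd_N(\sigma/h)|\ge(1+|\sigma|)/K$ on $\overline{\mathbb C_+}$ for large $N$. Dominated convergence gives $\|\varphi\|^2\sim\kappa_Dh$.

In both cases, $C^2\|\varphi\|^2<1$ for large $C$. It remains to check noise-free stability. With $X$ set to zero, the closed loop (3) is exponentially stable, because $b$ is Hurwitz and $c<\Lambda$. Let $y^{\rm free}\in L^2$ be its output from the given initial state. In the full loop,
$$\hat X=(X_0+B\hat y^{\rm free})/d_N\in\mathbb H^2.$$
So $X$, and then $Z$, is square integrable. Lemma 4 concludes the proof. ∎

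### C. Riccati gains

A *Riccati feedback of order $N$* is the LQ feedback given by a constant nonnegative solution $\Pi'$ of the Riccati equation of the model, provided that it stabilizes the noise-free model. We allow the equation to be written with arbitrary weights $Q',r',\delta'>0$ and arbitrary noise coefficients $C',D'\in\mathbb R$. These design values may depend on $N$ and $C$.

Let $N_{\rm ric}(C)$ be the least order of a Riccati feedback that stabilizes the plant, or $+\infty$ if there is none.

**Theorem 12.** *As $C\to\infty$,*
$$N_{\rm ric}(C)\ge\exp\Big((1-o(1))\frac{C^2}{4\pi}\Big).$$

*Proof.* Suppose that, along a sequence $C\to\infty$, Riccati feedbacks with $4\pi\log N\le(1-\eta)C^2$ stabilize the plant, where $\eta>0$. Theorem 11 gives $N\to\infty$. By Lemma 4 and (11),
$$\limsup\|\varphi\|^2/\tau_N\le1-\eta.\tag{22}$$

The noise acts only along $\mathbf e$. Hence $\Pi'$ also solves the deterministic algebraic Riccati equation with running cost
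$$Q'X^2+\langle\Pi'\mathbf e,\mathbf e\rangle(C'X+D'y)^2+r'U^2+\delta'V^2.$$
Kalman's return difference identity [15] states that $\delta'|\chi/((s-A)a_N)|^2$, at $s=i\omega$, equals this Hermitian form evaluated on the open-loop frequency response to $V=1$. Dividing by the squared modulus of the response of $X$, we find that $|\mathcal T_{\rm mod}(i\omega)|^{-2}$ is a constant multiple of
$$\Upsilon(\omega)=\Upsilon_1(\omega)+\frac{\Upsilon_2(\omega)}{|g_N(i\omega)|^2},$$
where
$$\Upsilon_1=Q'+\langle\Pi'\mathbf e,\mathbf e\rangle\Big|C'+\frac{D'(i\omega-A)}B\Big|^2,\qquad\Upsilon_2=\frac{|i\omega-A|^2\,(r'+\delta'|i\omega-\mu|^2)}{B^2}.$$
Both $\Upsilon_1$ and $\Upsilon_2$ are nondecreasing in $|\omega|$, whatever the design values.

The rational function $\mathcal T_{\rm mod}/\Theta_0$ has no zeros or poles in $\mathbb C_+$. With $\mathcal P_x(\omega)=x/(\pi(x^2+\omega^2))$, we therefore have, for $x>0$,
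$$\log\Big|\frac{\mathcal T_{\rm mod}}{\Theta_0}(x)\Big|=\text{const}-\frac12\int_{\mathbb R}\mathcal P_x\log\Upsilon\,d\omega.\tag{23}$$

Fix $\sigma>1$. Put $x_1=1/\tau_N$, $x=\sigma/\tau_N$ and $\omega_1=\sqrt{xx_1}=O(M)$. By (6), $|g(i\omega)|$ decreases in $|\omega|$, and $g_1:=|g(i\omega_1)|\ge e^{-O(\sqrt M)}$. For large $N$, Lemma 2 gives
$$|g_N(i\omega)|\ge g_1/2\quad(|\omega|\le\omega_1),\qquad|g_N(i\omega)|\le g_1+K/\Lambda\le2g_1\quad(|\omega|\ge\omega_1).$$
Let $\Upsilon_*=\Upsilon_1(\omega_1)+\Upsilon_2(\omega_1)/g_1^2$. Then $\Upsilon\le4\Upsilon_*$ on the first set, and $\Upsilon\ge\Upsilon_*/4$ on the second.

The kernel $\mathcal P_x-\mathcal P_{x_1}$ has integral zero and has the sign of $|\omega|-\omega_1$. Its integral against $\log\Upsilon$ is therefore at least $-2\log4$. By (23) and (10),
$$|\mathcal T_{\rm mod}(x)|\le4\,\frac{\Theta_0(x)}{\Theta_0(x_1)}\,|\mathcal T_{\rm mod}(x_1)|=\big(4e^{1-\sigma}+o(1)\big)\,|\mathcal T_{\rm mod}(x_1)|.$$

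We now transfer this bound to the plant. By (8) and (14),
$$\mathcal T_{\rm mod}=\frac{\psi_N}{F-1+\psi_N}.$$
At $x$ and $x_1$, Lemma 2 gives $\psi_N\to1$, while $1/F=\mathcal E/\ell$ stays bounded by (20) and (22). Thus $\mathcal T_{\rm mod}=(1+o(1))/F$ at both points. Using $\ell(x)/\ell(x_1)\le\sigma$ and $|\mathcal E(x_1)|\le K$, we obtain
$$\limsup|\mathcal E(\sigma/\tau_N)|\le K\sigma e^{-\sigma}.$$
Lemma 10 contradicts (22). ∎

## VII. Conclusion and Perspectives

The spectral method of [1] converges for each fixed system. In the scalar setting studied here, however, accuracy uniform in the horizon requires $e^{(1+o(1))C^2/(4\pi)}$ modes. The cause is a family of unstable zeros that the heat equation does not have. The plant itself can be stabilized from $\Theta(C^2)$ modes with the same feedback structure, and no choice of constant gains improves on that order.

To indicate the scale, take the parameters of the simulation in [1] and raise $C$ from $1$ to $10$. The right side of (17) is then about $2\times10^4$, whereas $C^2/\pi^2$ is about $10$. These are values of asymptotic formulas, not certified orders at $C=10$.

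Several questions remain open. We have not proved an upper bound matching Theorem 12, and the sharp constant in Theorem 11 is undetermined when $D=0$. We have also not treated vector-valued SDEs, or a lifting parameter $\mu$ that varies with $N$.
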